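\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\val}{\mathrm{Val}}

\title{Short Proofs for Almost Acyclic Simple Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auger, Coucheney and Strozecki proved that, for fixed $k$, a stopping simple stochastic game of size $n$ with a feedback vertex set of $k$ vertices can be solved with $O(n^{k+1})$ arithmetic operations. We give a short proof. We relax the optimality equations to inequalities and consider their least solution on a fixed grid. A dilation shows that this solution is close to the values, and a translation shows that it can be found exactly by dichotomy. No error has to be followed through the recursion, and the values are obtained even when the game is not stopping. We also reprove their fixed-parameter bound for games with few fork vertices, with a single exponential dependence on the parameters.
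\end{abstract}

\begin{center}
\bf keywords: simple stochastic games $\cdot$ feedback vertex set $\cdot$ FPT algorithms
\end{center}

\section*{Introduction}

In a \emph{simple stochastic game} (SSG), a model due to Condon~\cite{condon}, a token travels along the arcs of a directed graph. Depending on the current vertex, the next arc is chosen by player MAX, by player MIN or by a fair coin. If the token arrives at a sink, MIN pays MAX the amount written there. The algorithmic problem is to compute the \emph{value} of each vertex, that is, the expected payment under optimal play.

A recent preprint gives a polynomial algorithm for all SSGs~\cite{openai}; see also~\cite{fearnley,asadi}. It rests on an elaborate recursive search which uses weighted experts and the ellipsoid method. At the other extreme, an acyclic game is solved by one backward pass. Auger, Coucheney and Strozecki~\cite{acs} studied games which are close to this easy case. Their main result~\cite[Theorem~8]{acs} is an $O(n^{k+1})$ algorithm for stopping games which become acyclic when $k$ vertices are deleted.

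Their algorithm turns one of these vertices into a sink, searches for its value by dichotomy, and solves the resulting games recursively. Every recursive call must return exact values. Each one therefore ends with the reconstruction of a fraction, and an induction controls the number of digits, which roughly doubles at each level. The dichotomy itself is justified by the uniqueness of the solution of the optimality equations, which holds because the game is stopping. Nested dichotomies for stochastic games also appear in~\cite{hansen,treewidth}.

Another proof can be assembled from general fixed point algorithms. One works on a single grid, as Etessami, Papadimitriou, Rubinstein and Yannakakis do~\cite{epry}, and applies to the $k$ unknown values the nested search of~\cite{dqy} or~\cite{ss}, or the faster algorithm of~\cite{monotone}. The result is a vector which almost satisfies the optimality equations, and it remains to show that it is close to the values. This takes a contraction or absorption time estimate, and a preliminary modification of the game if it is not stopping.

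\subsection*{Our contribution}

In Section~\ref{sec:feedback} we prove the theorem without growing precisions, uniqueness or contraction estimates. The solutions of the optimality \emph{inequalities} are preserved by three operations, and each operation gives one step of the proof.
\begin{itemize}
\item By taking an \emph{infimum}, there is a least solution on any grid.
\item By \emph{dilating} the value vector until it falls on the grid, we see that this least solution is close to the values (Lemma~\ref{lem:dilation}).
\item By \emph{translating} the least solution, we get an exact test for the dichotomy (Lemma~\ref{lem:translation}).
\end{itemize}
Besides these steps we only use classical facts on values and on continued fractions. The computation of the values does not need the stopping hypothesis, whose removal was suggested in~\cite{acs}, and the factor $2^{k^2}$ of the original analysis becomes $2^{O(k)}$. Our aim is the proof: for large $k$, the methods of~\cite{monotone,openai} are asymptotically faster.

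The elimination of vertices by dichotomy is taken from~\cite{acs}. Least integer solutions of local inequalities are familiar in deterministic games as progress measures~\cite{brim}. Batziou et al.~\cite{monotone} show that least fixed points of monotone nonexpansive maps on a grid can be computed by nested searches, and Lemma~\ref{lem:translation} is an elementary form of that idea. The step which we have not seen used for this purpose is Lemma~\ref{lem:dilation}, which replaces the whole error analysis. Its closest relatives known to us are the periodicity of discrete bidding games~\cite{dp} and the grid bounds for discounted games built from the value vector in~\cite{asadi}.

Section~\ref{sec:forks} is independent of Section~\ref{sec:feedback}. It gives a short proof of the other parameterized result of~\cite{acs}, on games with few fork vertices.

\section{Definitions and classical facts}

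\begin{definition}[SSG]
An SSG is a directed graph $G=(V,A)$ whose vertices are divided into MAX vertices, MIN vertices, average vertices and sinks. MAX and MIN vertices, called \emph{positional}, have at least one outgoing arc, and average vertices have two. A sink $s$ has only a loop, and carries a rational number $\val(s)\in[0,1]$.
\end{definition}

Let $n=|V|$ and $m=|A|$. Let $n_a$ be the number of average vertices, and $q$ the common denominator with which the sink values are given. Loops on sinks do not count as cycles. A \emph{feedback vertex set} is a set of vertices which meets every cycle. Vectors are compared componentwise.

As in~\cite{acs}, we count arithmetic operations and comparisons; integer division is one operation. That paper charges $O(n)$ for a pass over the graph and works with numbers of $O(n)$ bits, so that its $n$ stands for the size of the game. We keep $m$ and $q$ visible, and its bounds are recovered by reading $m$ and $\log q$ as $O(n)$.

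A \emph{strategy} of a player selects a successor of each of that player's vertices. Strategies $\sigma$ for MAX and $\tau$ for MIN define a Markov chain $x_0,x_1,\dots$, in which each arc leaving an average vertex has probability $1/2$. The payoff is the value of the sink reached, or $0$ if there is none. Its expectation is written $\val_{\sigma,\tau}(x_0)$. The game is \emph{stopping} if a sink is reached almost surely for all $\sigma$, $\tau$ and $x_0$. For $w\in\mathbb R^V$, let
\[
Tw(x)=\begin{cases}
\max\{w(y):(x,y)\in A\} & \text{if $x$ is a MAX vertex,}\\
\min\{w(y):(x,y)\in A\} & \text{if $x$ is a MIN vertex,}\\
\frac12\,(w(y_1)+w(y_2)) & \text{if $x$ is average, with successors $y_1,y_2$,}\\
\val(x) & \text{if $x$ is a sink.}
\end{cases}
\]
The operator $T$ is monotone: $u\le w$ implies $Tu\le Tw$. The next theorem is the only result on games that we use without proof.

\begin{theorem}[\cite{condon}; see {\cite[Section 2]{generic}} for non-stopping games]\label{th:standard}
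Every SSG has \emph{optimal} strategies $\sigma^*,\tau^*$, meaning that the \emph{value vector} $\val=\val_{\sigma^*,\tau^*}$ satisfies
\[\val_{\sigma,\tau^*}\le\val\le\val_{\sigma^*,\tau}\qquad\text{for all }\sigma,\tau.\]
Moreover $\val=T\val$. In a stopping game, any choice of successors of largest value for MAX and of smallest value for MIN is optimal.
\end{theorem}

In an acyclic game, the equations $\val=T\val$ give the values with $O(m)$ operations, going backward from the sinks.

\begin{definition}[Upper solution]
An \emph{upper solution} is a vector $w\ge0$ such that $w\ge Tw$.
\end{definition}

The infimum $w$ of a nonempty family of upper solutions is an upper solution, because $u\ge Tu\ge Tw$ for every member $u$. If $w$ is an upper solution, then so are $\lambda w$ for $\lambda\ge1$ and $w+c$ for a constant $c\ge0$. Indeed, these two operations commute with maxima, minima and averages, and do not decrease the entries at sinks.

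The two lemmas below are classical, and the second goes back to~\cite{condon}. We include proofs for completeness.

\begin{lemma}\label{lem:upper}
Every upper solution $w$ satisfies $w\ge\val$.
\end{lemma}

\begin{proof}
Let $\tau$ select successors which minimize $w$. Under $\sigma^*,\tau$, the expectation of $w(x_j)$ does not increase with $j$. Since $w\geq 0$,
\[w(x_0)\ge\mathbb E\,w(x_j)\ge\sum_{s\text{ sink}}\mathbb P(x_j=s)\,\val(s).\]
The last sum tends to $\val_{\sigma^*,\tau}(x_0)\ge\val(x_0)$.
\end{proof}

\begin{lemma}\label{lem:denominator}
The values have a common denominator $\Delta\le D$, where $D=q\,4^{n_a}$.
\end{lemma}

\begin{proof}
Fix optimal strategies. A positional vertex has the value of the first average vertex or sink to which they lead, or value $0$ if there is none. It thus suffices to consider the vector $z$ of the values on the set $U$ of average vertices of positive value. It satisfies $z=Pz+b$, where $P(x,y)$ is the probability that $y$ is the next average vertex after $x$, and both $2P$ and $2qb$ are integral. From every vertex of $U$ a sink is reached with positive probability, so $P^j\to0$ and $M=2(I-P)$ is invertible. By Cramer's rule we can take $\Delta=q\,|\det M|$. The rows of $M$ have $\ell_1$-norm at most $4$, hence $|\det M|\le4^{n_a}$.
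\end{proof}

\section{Games with a small feedback vertex set}\label{sec:feedback}

\subsection{The least cover}

Fix an integer $N\ge1$ and the infinite grid $\Gamma=\{0,\frac1N,\frac2N,\dots\}$.

\begin{definition}[Cover]
A \emph{cover} of $G$ is an upper solution whose entries lie in $\Gamma$.
\end{definition}

The constant vector $1$ is a cover, and the infimum of all covers is a cover. So $G$ has a \emph{least cover}, with entries in $[0,1]$.

Rounding the values up one by one need not produce a cover. For $N=2$, an average vertex of value $\frac12$ whose successors have values $\frac13$ and $\frac23$ is a counterexample. We multiply all the values by the same factor instead.

\begin{lemma}\label{lem:dilation}
The least cover $w$ satisfies $0\le w(x)-\val(x)<D/N$ for every vertex $x$.
\end{lemma}

\begin{proof}
The first inequality is Lemma~\ref{lem:upper}. Let $N'$ be the multiple of $\Delta$ with $N\le N'<N+\Delta$. The vector $\frac{N'}{N}\val$ is an upper solution, and it lies on the grid because $N'\val$ is integral. It is therefore a cover, and $w(x)\le\frac{N'}{N}\val(x)<\val(x)+D/N$.
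\end{proof}

\subsection{An exact dichotomy}

Fix a vertex $x$. For $t\in\Gamma\cap[0,1]$, let $G[t]$ be the game in which $x$ is replaced by a sink of value $t$, and let $w_t$ be its least cover. We have $w_t(x)=t$, since lowering this entry to $t$ preserves all the inequalities.

\begin{lemma}\label{lem:translation}
Let $w$ be the least cover of $G$. Then $w_t$ is a cover of $G$ if and only if $t\ge w(x)$. For $t=w(x)$ we have $w_t=w$.
\end{lemma}

\begin{proof}
If $w_t$ is a cover of $G$, then $t=w_t(x)\ge w(x)$.

Conversely, suppose that $c=t-w(x)\ge0$. The vector $w+c$ is a cover of $G$ with entry $t$ at $x$, so it is also a cover of $G[t]$. Hence $w_t\le w+c$ and, with $T$ the operator of $G$,
\[Tw_t(x)\le T(w+c)(x)\le w(x)+c=w_t(x).\]
The inequalities at the other vertices are the same in both games, so $w_t$ is a cover of $G$. Finally, $w\le w_t\le w+c$ gives $w_t=w$ when $c=0$.
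\end{proof}

\subsection{Computing the values}

Given a feedback vertex set $X$, the following algorithm returns the least cover of~$G$.
\begin{enumerate}
\item If $X$ is empty, visit the vertices backward from the sinks, and set $w(y)$ to $Tw(y)$ rounded up to the grid. Return $w$.
\item Otherwise choose $x\in X$. Find by dichotomy the least $t\in\Gamma\cap[0,1]$ such that $w_t$ is a cover of $G$, computing each $w_t$ by a recursive call on $G[t]$ and $X\setminus\{x\}$. Return this $w_t$.
\end{enumerate}
Step~1 builds a cover which, by induction along the order of the visit, lies below every cover. Step~2 is correct by Lemma~\ref{lem:translation}.

\begin{theorem}\label{th:feedback}
Let $G$ be an SSG, stopping or not, given with a feedback vertex set of size $k\ge1$. Let $L=6n_a+3\log_2q+3$. The values of $G$ can be computed with $O(mL^k)$ operations, using numbers of $O(L)$ bits. The hidden constants do not depend on $k$.
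\end{theorem}

\begin{proof}
Run the algorithm with $N=2D^3$, storing grid points by their numerators. Step~2 makes at most $\log_2N+2=L$ recursive calls. There are thus at most $1+L+\dots+L^k\le2L^k$ calls in all. Each accounts for $O(m)$ operations, including the test of its output.

Let $w$ be the result. By Lemmas~\ref{lem:denominator} and~\ref{lem:dilation}, $\val(y)$ is a fraction of denominator at most $D$ at distance less than $1/(2D^2)$ from $w(y)$. It is the only one, since two distinct fractions with denominators at most $D$ differ by at least $1/D^2$. Legendre's theorem states that a reduced fraction $a/b$ with $|\xi-a/b|<1/(2b^2)$ is a convergent of the continued fraction of $\xi$ \cite[Section~6.1]{schrijver}. Euclid's algorithm lists the convergents of $w(y)$ with $O(\log N)$ operations, so all the values are recovered with $O(nL)$ further operations.
\end{proof}

\begin{corollary}[contains {\cite[Theorem 8]{acs}}]
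Fix $k$. The values of an SSG whose smallest feedback vertex set has size $k$ can be computed with $O(m(n+\log q)^k)$ operations, and so can optimal strategies if the game is stopping. With the conventions of~\cite{acs}, this bound is $O(n^{k+1})$.
\end{corollary}

\begin{proof}
For $k=0$ the game is acyclic. Otherwise, try the sets of vertices by increasing size until a feedback vertex set is found, at cost $O(mn^k)$, and apply Theorem~\ref{th:feedback}. In a stopping game, Theorem~\ref{th:standard} then gives optimal strategies in one pass.
\end{proof}

\section{Games with few fork vertices}\label{sec:forks}

Let $d_x$ be the number of arcs leaving $x$ which lie on a cycle, and call $x$ a \emph{fork} if $d_x\ge2$. Following~\cite{acs}, let $k_a$ be the number of average forks and $k_p$ the sum of $d_x-1$ over the positional forks. Theorem~3 of~\cite{acs} computes the values in linear time with a factor $2^{k_p}4^{k_a}k_a!$, by a recursive search for a vertex at which a player should leave a cycle. We avoid that search by describing each path between forks with four numbers.

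\begin{definition}[Ramp]
A \emph{ramp} is a function $\psi(t)=\min(h,\max(\ell,at+b))$ on $\mathbb R$, with $\ell,h\in[0,1]$. Its three \emph{pieces} are $\ell$, $h$ and $at+b$.
\end{definition}

\begin{lemma}\label{lem:ramp}
If $\psi$ is a ramp and $c\in[0,1]$, then $\min(c,\psi)$, $\max(c,\psi)$ and $(c+\psi)/2$ are ramps, computable with $O(1)$ operations.
\end{lemma}

\begin{proof}
In the first case replace $h$ by $\min(c,h)$. In the second, replace $h$ and $\ell$ by their maxima with $c$. In the third, average each piece with $c$.
\end{proof}

\begin{theorem}\label{th:forks}
The values of any SSG can be computed with $O(2^{k_p}36^{k_a}m)$ operations.
\end{theorem}

Since $9^j\le e^9j!$ for all $j$, this implies the bound of~\cite{acs}.

\begin{proof}
Assume first that $k_p=0$. We treat the strongly connected components backward from the sinks, so that the values at the ends of the arcs leaving the current component $C$ are known. If $C$ has no cycle, it is a single vertex whose value is given by $\val=T\val$. Otherwise let $K$ be the set of forks of $C$, or any one vertex of $C$ if there is no fork, and let $r=|K|$.

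\emph{Reduction to $r$ unknowns.} A vertex of $C\setminus K$ has a single arc staying in $C$, and following these arcs leads to $K$. Give an unknown $z_x$ to each $x\in K$. Starting from the ramps $\min(1,\max(0,z_x))$, propagate the optimality equations backward through $C\setminus K$. By Lemma~\ref{lem:ramp}, this assigns to each vertex of $C$ a ramp in one unknown, in linear time. The equations at $K$ become
\begin{equation}\label{eq:system}
z_x=\tfrac12\bigl(\psi_x'(z_{x'})+\psi_x''(z_{x''})\bigr)\qquad(x\in K),
\end{equation}
where $\psi'_x,\psi''_x$ are ramps and $x',x''\in K$. If $C$ has no fork, the two terms are equal.

The restriction $z^*$ of $\val$ to $K$ solves~\eqref{eq:system}. Any solution $z$ lies in $[0,1]^K$ and extends, through the ramps, to a vector $u\geq0$ with $u=Tu$ on $C$ and $u=\val$ elsewhere. By monotonicity $\min(u,\val)$ is an upper solution, so $z\ge z^*$ by Lemma~\ref{lem:upper}. Thus $z^*$ is the least solution of~\eqref{eq:system}.

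\emph{Finding the least solution.} For each equation of~\eqref{eq:system}, list the nine affine equations obtained by replacing each ramp by one of its pieces. For each ramp, with argument $z_y$, also list the equations $az_y+b=\ell$ and $az_y+b=h$. Let $E$ consist of those of these $13r$ equations which hold at $z^*$.

Suppose that $E$ holds on a line through $z^*$. Near $z^*$ on this line, each ramp keeps the same piece, because its ties with $\ell$ or $h$ persist and so do its strict inequalities. Then~\eqref{eq:system} has solutions on both sides of $z^*$, which is impossible for a least solution. Hence $z^*$ is the unique solution of $E$, and therefore of some $r$ equations of the list. We solve all the nonsingular systems of $r$ listed equations and keep the least result which satisfies~\eqref{eq:system}. Since $\binom{13r}{r}\le(13e)^r$ and $13e<36$, this takes $O(r^3\binom{13r}{r})=O(36^r)$ operations. As $r\le\max(1,k_a)$, the total over all components is $O(36^{k_a}m)$.

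\emph{Positional forks.} As in~\cite{acs}, we use exhaustive search. At each positional fork $x$, delete all but one of its $d_x$ arcs lying on cycles. Let $\alpha$ and $\beta$ denote the choices made at MAX and at MIN vertices. We obtain $\prod d_x\le2^{k_p}$ games $G_{\alpha,\beta}$, each with no positional fork and at most $k_a$ average forks. Some $\alpha$ keeps all the arcs of $\sigma^*$, and some $\beta$ keeps all those of $\tau^*$. By Theorem~\ref{th:standard}, the value of each vertex in $G$ is therefore the maximum over $\alpha$ of the minimum over $\beta$ of its value in $G_{\alpha,\beta}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{asadi} A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen and P.~Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

\bibitem{generic} D.~Auger, X.~Badin de Montjoye and Y.~Strozecki. A generic strategy improvement method for simple stochastic games. In \emph{MFCS}, 2021. arXiv:2102.04922.

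\bibitem{acs} D.~Auger, P.~Coucheney and Y.~Strozecki. Finding optimal strategies of almost acyclic simple stochastic games. arXiv:1402.0471, 2014.

\bibitem{monotone} E.~Batziou, J.~Fearnley, S.~Gordon, R.~Mehta and R.~Savani. Monotone contractions. In \emph{STOC}, 2025. arXiv:2411.10107.

\bibitem{brim} L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini and J.-F.~Raskin. Faster algorithms for mean-payoff games. \emph{Formal Methods in System Design}, 38:97--118, 2011.

\bibitem{treewidth} K.~Chatterjee, T.~Meggendorfer, R.~Saona and J.~Svoboda. Faster algorithm for turn-based stochastic games with bounded treewidth. In \emph{SODA}, pages 4590--4605, 2023.

\bibitem{condon} A.~Condon. The complexity of stochastic games. \emph{Information and Computation}, 96:203--224, 1992.

\bibitem{dqy} C.~Dang, Q.~Qi and Y.~Ye. Computations and complexities of Tarski's fixed points and supermodular games. arXiv:2005.09836, 2020.

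\bibitem{dp} M.~Develin and S.~Payne. Discrete bidding games. \emph{Electronic Journal of Combinatorics}, 17, 2010. arXiv:0801.0579.

\bibitem{epry} K.~Etessami, C.~Papadimitriou, A.~Rubinstein and M.~Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In \emph{ITCS}, 2020. arXiv:1909.03210.

\bibitem{fearnley} J.~Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

\bibitem{hansen} K.~A.~Hansen, M.~Kouck\'y, N.~Lauritzen, P.~B.~Miltersen and E.~Tsigaridas. Exact algorithms for solving stochastic games. In \emph{STOC}, 2011. arXiv:1202.3898.

\bibitem{openai} OpenAI. Strongly polynomial linear programming. Preprint, 24 November 2026.

\bibitem{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{ss} S.~Shellman and K.~Sikorski. A recursive algorithm for the infinity-norm fixed point problem. \emph{Journal of Complexity}, 19:799--834, 2003.

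\end{thebibliography}

\end{document}
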